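# Sharp Step Size Thresholds for Nuclear Norm Regularized Least Squares on Grassmannian Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how large a proximal step τ can be used in linearized Grassmannian methods for nuclear norm regularized least squares. Liu, Shang, Cheng and Cheng state convergence to critical points for τL < 1, where L is the Lipschitz constant of the loss gradient. We first show that their conjugate gradient method can fail for every τL > 1. We then replace its line search by N power steps. For every rank bound and every N ≠ 2, we determine the exact threshold between convergence to critical points and worst-case cycling. It is τL = 3/2 for N = 1, and 1 + 1/N + O(1/N²) for large N. For N = 2 it lies between 4/3 and 1.382. The proof rests on a new majorization inequality for subspace iteration. Finally, we show that the loss of step size is the price of accuracy. For 1 + 1/(N + ½) ≤ τL < 2, there is an instance whose minimizer is unstable under every subspace solver that is as accurate as N power steps.

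## 1 Introduction

Low-rank estimation tasks such as matrix completion and multi-task learning are commonly modeled as

$$\min_{X\in\mathbb R^{m\times n}}F(X):=g(X)+\mu\|X\|_*,\qquad g(X)=\tfrac12\|\mathcal A(X)-b\|^2,\tag{1}$$

where $\mu>0$ and $\mathcal A$ is linear. Let $L=\|\mathcal A\|^2$. First-order solvers linearize $g$ and add a proximal term with parameter $\tau$. We ask which values of $\tau L$ are safe without assumptions on $\mathcal A$.

For exact proximal steps the answer is classical. Singular value thresholding of the full matrix [4] converges for $\tau L<2$ [10]. With a rank constraint the proximal problem is nonconvex, and the general guarantee is $\tau L<1$ [2]. Larger steps are available under restricted isometry conditions [6]. Recent sharp results for the factored form of (1) also use such conditions, and concern its landscape [11, 13].

A second class of methods solves the proximal problem inexactly. Liu et al. [8] take one conjugate gradient (CG) step on the Grassmannian per linearization, and state that all accumulation points are critical when $\tau L<1$. Other solvers replace the SVD by a few power steps [5, 16]. For $\mu=0$, LMaFit [15] over-relaxes adaptively. Its update is also the projector-splitting step of [9], for which explicit-Euler-type energy estimates are known [7]. We know of no result that determines how the safe range depends on the work spent on the subspace.

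To address this question, we prove matching convergence theorems and counterexamples.

- The method of [8] fails for every $\tau L\in(1,2)$ and every choice of Armijo parameters, from an open set of starts on a fully observed $2\times2$ instance (Theorem 1). Unlike Powell's examples for CG [14], the failure is driven by relinearization.
- With $N\neq2$ power steps, the threshold for every rank bound is
$$\vartheta_N=2-\sup_{t>0}\Big(\sqrt{t+\omega_N(t)^2}-\omega_N(t)\Big),\qquad \omega_N(t)=\frac{t^N}{1+t+\dots+t^{N-1}}\tag{2}$$
(Theorem 8). For $N=2$ we obtain only the bounds $4/3$ and $\vartheta_2$. As a benchmark, we show that the LMaFit update has threshold 2 in the presence of the nuclear norm.
- No solver as accurate as $N$ power steps keeps minimizers stable much beyond $\vartheta_N$, even with memory or randomization (Theorem 9).
- The CG and power counterexamples persist, for every $\tau L$ above 1 and $\vartheta_N$ respectively, when (1) has a unique solution of rank one (Theorem 10).

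## 2 Background

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. An instance is *fully observed* if $g(X)=\frac12\|X-Z\|^2$, so that $L=1$.

### 2.1 Grassmannian Manifold

Fix a rank bound $d$ and write $X=UM$, where $U\in\mathbb R^{m\times d}$ has orthonormal columns. The range of $U$ is a point of the Grassmannian. Put $\Pi=UU^T$ and $\Pi^\perp=I-\Pi$.

**Definition 1. *Critical point:*** *The pair $(U,M)$ is critical if $\Pi^\perp\nabla g(UM)M^T=0$ and $-U^T\nabla g(UM)\in\mu\,\partial\|M\|_*$.*

At an iterate $X_k$, set $\lambda=\mu\tau$ and

$$P=P_k=X_k-\tau\nabla g(X_k),\qquad Q(X)=\lambda\|X\|_*+\tfrac12\|X-P\|^2 .$$

Let $\mathrm{SVT}_\lambda$ replace each singular value $\sigma$ by $(\sigma-\lambda)_+$. Among matrices with columns in the range of $U$, the minimizer of $Q$ is $X_U=UM_U$, where $M_U=\mathrm{SVT}_\lambda(U^TP)$ [4]. The resulting cost and its Riemannian gradient [8] are

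$$f(U)=Q(X_U)=\tfrac12\|P\|^2-\tfrac12\sum_i\big(\sigma_i(U^TP)-\lambda\big)_+^2,\qquad \operatorname{grad}f(U)=-\Pi^\perp PM_U^T.\tag{3}$$

### 2.2 Skeleton of Linearized Algorithms

**Algorithm 1** Linearized Grassmannian iteration

```
Input: U_0, M_0, the parameters μ and τ, and a subspace rule.
for k = 0, 1, 2, ... do
    Set X_k = U_k M_k and P_k = X_k − τ∇g(X_k).
    Choose U_{k+1} by the subspace rule.
    Set M_{k+1} = SVT_{μτ}(U_{k+1}^T P_k).
end for
```

Let $\operatorname{orth}(A)$ be any $m\times d$ matrix with orthonormal columns whose range contains that of $A$. We consider three rules.

- **CG rule** (Algorithm 2 of [8]). Put $\eta_k=\operatorname{grad}f(U_k)$, $\xi_0=-\eta_0$, and
$$\xi_k=-\eta_k+\beta_k(I-U_kU_k^T)\xi_{k-1},\qquad \beta_k=\langle\eta_k,\eta_k-\eta_{k-1}\rangle/\|\eta_{k-1}\|^2 .$$
The PR+ variant uses $(\beta_k)_+$. Then $U_{k+1}$ is the Q factor of $U_k+t\xi_k$. The Armijo search [1] starts at $t=\bar t>0$ and backtracks until $f(U_k)-f(U_{k+1})\ge-\sigma t\langle\eta_k,\xi_k\rangle$, where $\sigma\in(0,1)$.
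- **Power rule of order $N\ge1$.** Put $U^0=U_k$, $U^j=\operatorname{orth}(P_kP_k^TU^{j-1})$ and $U_{k+1}=U^N$. When $M_U$ has full rank, a power step is a scaled gradient step in the spirit of [12].
- **Stored-factor rule.** Put $U_{k+1}=\operatorname{orth}(P_kM_k^T)$, as in [15].

**Definition 2. *Threshold:*** *Fix $d$. A rule is safe at $\vartheta>0$ if all accumulation points of $(U_k,M_k)$ are critical, for every instance with $\tau L=\vartheta$ and every start. It has threshold $\vartheta^*$ if it is safe at every $\vartheta<\vartheta^*$ and at no $\vartheta>\vartheta^*$.*

## 3 Step Size Thresholds

### 3.1 Conjugate Gradient Iteration

**Theorem 1.** *Fix $\tau\in(1,2)$ and any Armijo parameters. For all sufficiently large $\mu$, consider the fully observed instance $Z=2\mu I_2$ with $d=1$. From a nonempty open set of starts, the CG rule has the following properties.*

*(I) Every $\xi_k$ is a descent direction, every $\beta_k$ is positive, and the first trial step is always accepted.*

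*(II) $\inf_k\|\eta_k\|>0$, $\inf_k\|U_{k+1}-U_k\|>0$, and no accumulation point is critical.*

*Proof.* Dividing $Z$, $M_k$ and the penalty by $\mu$ divides $f$, $\eta_k$ and $\xi_k$ by $\mu^2$. So we may take $\mu=1$ with initial step $T=\bar t\mu^2$. Put

$$\varepsilon=\tau-1,\qquad \Gamma=\tau^2\varepsilon^2\frac{1-\varepsilon}{2-\varepsilon},\qquad h=(T\Gamma)^{-1/2}.$$

Then $h$ is as small as we wish, $\lambda=\tau$, and $P_k=2\tau I-\varepsilon u_kM_k$, where $u_k=U_k$.

Write $M_k^T=\alpha_ku_k-\delta_kn_k$, with $n_k\perp u_k$ a unit vector. As long as $\|P_k^Tu_k\|>\tau$, (3) gives

$$P_k^Tu_k=(2\tau-\varepsilon\alpha_k)u_k+\varepsilon\delta_kn_k,\qquad \eta_k=-2\tau\varepsilon\delta_k\Big(1-\frac{\tau}{\|P_k^Tu_k\|}\Big)n_k.\tag{4}$$

Write $\xi_k=-\rho_k\eta_k$, $y_k=hT\|\eta_k\|$, $w_k=\rho_ky_k$ and $\ell_k=\log w_k+h/2$. We show that the conditions

$$|\alpha_k-\tau|\le C_0h^2,\qquad 0<\delta_k\le6h,\qquad|\rho_k-1|\le5h,\qquad|\ell_k|\le\tfrac12\tag{5}$$

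are preserved, for a suitable $C_0=C_0(\tau)$ and small $h$. They imply $\|P_k^Tu_k\|=(2-\varepsilon)\tau+O(h^2)$, so (4) applies.

The first trial point is $u=u_k\cos\phi+n_k\sin\phi$, where $\tan\phi=w_k/h$. Hence $0<\cos\phi\le2h$. With $n=u_k\sin\phi-n_k\cos\phi$,

$$P_k^Tu=\big[2\tau-\varepsilon\cos\phi\,(\alpha_k\cos\phi-\delta_k\sin\phi)\big]u-\varepsilon\cos\phi\,(\alpha_k\sin\phi+\delta_k\cos\phi)\,n.\tag{6}$$

Thus $\|P_k^Tu\|=2\tau+O(h^2)$, and the thresholded vector has $u$-component $\tau+O(h^2)$. These two estimates use only $0<\alpha_k\le2$, $\delta_k\le6h$ and $\cos\phi\le 2h$. Their constants are therefore independent of $C_0$, and we use the second to fix $C_0$.

By (3) and the inequality $(2-\varepsilon)^2\ge8\varepsilon(1-\varepsilon)$,

$$f(u_k)-f(u)=\tfrac12\tau^2\varepsilon(2-\varepsilon)+O(h^2)\ge4\Gamma-O(h^2).$$

The Armijo test asks for a decrease of $\sigma\Gamma w_k^2/\rho_k\le3\Gamma$. So $u_{k+1}=u$, and we take $n_{k+1}=n$. From (6) and (4),

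$$\delta_{k+1}=\tfrac12\varepsilon\tau\cos\phi\,(1+O(h^2))\in(0,6h],\qquad y_{k+1}=(1+O(h^2))/w_k .$$

Since $\langle n_{k+1},n_k\rangle=-\cos\phi$, we have $\beta_{k+1}>0$ and

$$\rho_{k+1}=1-\rho_k\cos\phi\,\Big(\frac{y_{k+1}}{y_k}+\cos\phi\Big)=1-hw_k^{-3}+O(h^2).$$

As $e^{3/2}<5$, this gives $|\rho_{k+1}-1|\le5h$. It also gives

$$\ell_{k+1}=-\ell_k+h(1-e^{-3\ell_k})+O(h^2).$$

For small $h$, the map $\ell\mapsto-\ell+h(1-e^{-3\ell})$ is decreasing on $[-\frac12,\frac12]$ and sends this interval into $[-\frac12+\frac h2,\frac12-\frac h2]$. Hence (5) is preserved.

The start $\alpha_0=\tau$, $\delta_0=\varepsilon\tau h/2$ has $\rho_0=1$ and $y_0=1+O(h^2)$. It satisfies (5) strictly, and so do all nearby starts. Along their orbits, $\|\eta_k\|$, $\phi$ and $\delta_k$ are bounded away from zero. Finally, $(I-u_ku_k^T)\nabla g(X_k)M_k^T=2\delta_kn_k$, so no accumulation point is critical. □

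Lemma 3 of [8] is printed without the factor $\frac12$ in $g$, which would make its range $\tau L<2$. Theorem 1 shows that the factor is needed, and we have read [8] accordingly.

### 3.2 Decrease of the Linearized Objective

**Lemma 2.** *For all $U$ and $X$,*

$$Q(X)-Q(X_U)=\tfrac12\|X-X_U\|^2+\psi-\langle\Pi^\perp P,X\rangle,\tag{7}$$

*where $\psi=\lambda\|X\|_*-\langle\Pi P-X_U,X\rangle\ge0$. The last term of (7) vanishes if the range of $U$ contains that of $X$ or that of $PX^T$.*

*Proof.* The SVD of $\Pi P$ gives $\langle P-X_U,X_U\rangle=\lambda\|X_U\|_*$ and $\|\Pi P-X_U\|_2\le\lambda$. Expanding the square in $Q$ and using the first fact gives (7). The second fact gives $\psi\ge0$. For the last claim, $\langle\Pi^\perp P,X\rangle=\langle P,\Pi^\perp X\rangle=\operatorname{tr}(\Pi^\perp PX^T)$. □

Write $\Delta_k=Q(X_k)-Q(X_{k+1})$, with $Q$ formed at $X_k$. We seek the largest $c$ for which

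$$\Delta_k\ge\tfrac c2\|X_{k+1}-X_k\|^2.\tag{8}$$

For the stored-factor rule, Lemma 2 gives $c=1$.

For the power rule, put $X^{(-1)}=X_k$ and $X^{(j)}=X_{U^j}$. The range of $PX_U^T$ lies in that of $PP^TU$. So Lemma 2 applies to each consecutive pair, and

$$\Delta_k\ge\tfrac12\sum_{j=0}^N\|X^{(j)}-X^{(j-1)}\|^2.\tag{9}$$

By Cauchy–Schwarz, (8) holds with $c=1/(N+1)$. This will be sharp for $N=1$. Larger $N$ needs a finer argument.

### 3.3 Majorization for Subspace Iteration

Put $c_N=\vartheta_N-1$ and, for $0<c<1$,

$$H_c(t)=1+\frac{2\omega_N(t)}{1-c}-\frac{t}{(1-c)^2}.$$

Solving a quadratic inequality in $1-c$ shows that

$$H_c\ge0\text{ on }[0,\infty)\iff c\le c_N.\tag{10}$$

The expression maximized in (2) is less than 1, because $\omega_N(t)>(t-1)_+$. It tends to $0$ as $t\to0$ and to $\frac12$ as $t\to\infty$. Hence $0<c_N\le\frac12$. For $N=1$ the expression never exceeds $\frac12$, so $c_1=\frac12$. Taking $t=1$ gives

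$$c_N\le\bar c_N:=\frac{2}{N+1+\sqrt{N^2+1}}<\frac1{N+1/2}.\tag{11}$$

In particular, $c_N<3/10$ for $N\ge3$.

Throughout this subsection, $0<c\le\min\{c_N,3/10\}$ and $a=c/(1-c)$. We write $C=PP^T$, $\langle v,w\rangle_A=v^TAw$ and $\|v\|_A^2=v^TAv$. Note that

$$1+a=\frac1{1-c},\qquad a-a^2=c(1-a^2),\qquad 2ac-a^2=c^2(1-a^2).$$

**Lemma 3.** *Let $y,u$ be unit vectors with $\Pi u=u$ and $C^Ny=x^Nu$, where $x\ge0$. Put $r=\Pi^\perp y$ and $e=\Pi y-u$. Then*

$$\|y+ar\|_C^2\le\|u\|_C^2+2a\langle u,e\rangle_C+2ac\|e\|_C^2+ax\|r\|^2 .$$

*Proof.* If $x=0$, then $Cy=0$ and the left side is $a^2\|u+e\|_C^2$. The right side exceeds it by $(1-a^2)\|u+ce\|_C^2$.

Otherwise, rescale $C$ so that $x=1$. Put $w=y-u=r+e$, $\Omega=\omega_N(C)$ and $H=H_c(C)$. By (10), $H\succeq0$. Since $w=(I-C^N)y$, we have $Cu=u-\Omega w$. Since $r\perp u,e$ and $\|y\|=\|u\|$,

$$\langle u,e\rangle=\langle u,w\rangle=-\tfrac12\|w\|^2,\qquad\langle w,e\rangle=\|e\|^2,\qquad\|r\|^2=\|w\|^2-\|e\|^2 .$$

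Also $y+ar=u+(1+a)w-ae$. The right side minus the left side is therefore

$$\begin{aligned}
&2\langle u,\,2ae-(1+a)w\rangle_C+2ac\|e\|_C^2+a\|r\|^2-\|(1+a)w-ae\|_C^2\\
&=\|w\|_H^2-4a\langle w,e\rangle_\Omega+2a(1+a)\langle w,e\rangle_C-a\|e\|^2+c^2(1-a^2)\|e\|_C^2\\
&=\|w-ce\|_H^2-c^2\|e\|_H^2+(2c-a)\|e\|^2+c^2(1-a^2)\|e\|_C^2 .
\end{aligned}$$

As $\omega_N(t)\le t$, we have $H\preceq I+(1-a^2)C$. So the last line is at least

$$(2c-a-c^2)\|e\|^2=a(1-3c+c^2)\|e\|^2\ge0.\qquad\square$$

We now pass to subspaces. The next lemma says that the new subspace beats the old one even after the residual $\Pi^\perp P$ is inflated by the factor $1/(1-c)$.

We use two standard facts for $0<s\le1$ [3, Ch. V]. First, $A\succeq A'\succeq0$ implies $A^s\succeq A'^s$. Second, $Y^TA^sY\preceq(Y^TAY)^s$ when $A\succeq0$ and $Y^TY=I$.

**Lemma 4.** *Let $P'=\Pi P+(1+a)\Pi^\perp P$. Let $Y$ have $j\le d$ orthonormal columns, with $\Pi^\perp C^NY=0$. Then*

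$$\|Y^TP'\|^2\le\sum_{i=1}^j\sigma_i(\Pi P)^2 .$$

*Proof.* We construct a matrix $\Theta$ with $\|Y^TP'\|^2\le\operatorname{tr}(C\Theta)$, $\operatorname{tr}\Theta\le j$ and $0\preceq\Theta\preceq\Pi$. Ky Fan's maximum principle then gives the claim.

*Step 1: choice of basis.* Rotate the columns of $Y$ by the right singular vectors of $C^NY$. Then $C^NY=VD^N$, where $D=\operatorname{diag}(x_1,\dots,x_j)\succeq0$ and $V^TV=I$. Since $j\le d$, we can arrange $\Pi V=V$ even if some $x_i$ vanish. Define

$$T=V^TY,\qquad W=(\Pi-VV^T)Y,\qquad B=W^TW,$$
$$E=\Pi Y-V=V(T-I)+W,\qquad R=Y^T\Pi^\perp Y=I-T^TT-B\succeq0 .$$

Summing Lemma 3 over the columns gives

$$\|Y^TP'\|^2\le\operatorname{tr}(C\Theta_0)+a\operatorname{tr}(DR),\tag{12}$$

where $\Theta_0=VV^T+a(VE^T+EV^T)+2acEE^T$. Since $2ac\ge a^2$, we have $\Theta_0\succeq0$.

*Step 2: absorbing the last term of (12).* From $C^{2N}\succeq C^NYY^TC^N=VD^{2N}V^T$ and the two standard facts,

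$$C\succeq VDV^T,\qquad T^TDT\preceq Y^TCY\preceq(Y^TC^{2N}Y)^{1/(2N)}=D.\tag{13}$$

The matrix $D^NT=Y^TC^NY$ is symmetric. Hence $|T_{li}|\le|T_{il}|$ whenever $x_l>x_i$, and

$$\operatorname{tr}\big(D(T^TT-TT^T)\big)=\sum_{x_l>x_i}(x_l-x_i)(T_{il}^2-T_{li}^2)\ge0.\tag{14}$$

Put $\theta=2c\le3/5$ and

$$K=(1-\theta)R+\theta\big(I-T(I+B)T^T\big),\qquad\Theta=\Theta_0+aVKV^T .$$

Since $B\preceq I-T^TT$, we have $I-T(I+B)T^T\succeq(I-TT^T)^2$. So $K\succeq0$ and $\Theta\succeq0$. Moreover,

$$K-R=\theta\,(T^TT-TT^T+B-TBT^T).$$

By (13) and (14), $\operatorname{tr}(DR)\le\operatorname{tr}(DK)\le\operatorname{tr}(CVKV^T)$. With (12), this gives $\|Y^TP'\|^2\le\operatorname{tr}(C\Theta)$.

*Step 3: the trace.* Since $\operatorname{tr}R=-2\operatorname{tr}(T-I)-\|E\|^2$,

$$\operatorname{tr}\Theta=j+a\big[\theta\operatorname{tr}\big(B(I-T^TT)\big)-(1-\theta)\|E\|^2\big].$$

Let $v$ be a unit eigenvector of $B$ with eigenvalue $\beta$, and put $\rho=\|Tv\|$. Then $0\le\beta\le1-\rho^2$ and $\|Ev\|^2\ge(1-\rho)^2+\beta$. We claim that

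$$\beta(1-\rho^2)\le\tfrac23\big((1-\rho)^2+\beta\big).$$

This inequality is affine in $\beta$ and holds at $\beta=0$. It holds at $\beta=1-\rho^2$ because $(1-\rho)(1+\rho)^2\le32/27<4/3$. Summing over an orthonormal eigenbasis gives $\operatorname{tr}(B(I-T^TT))\le\frac23\|E\|^2$. As $\frac23\theta\le1-\theta$, we obtain $\operatorname{tr}\Theta\le j$.

*Step 4: the operator bound.* We have $\Theta=\Pi\Theta\Pi$. Write a vector in the range of $\Pi$ as $z=Vv+w$ with $V^Tw=0$, and put $s=T^Tv$. Then $E^Tz=s-v+W^Tw$. Expanding,

$$\begin{aligned}
z^T\Theta z=\|v\|^2+a\Big[&-(1-\theta)\|Tv-v\|^2+(1-\theta)\big(2\langle w,Wv\rangle-\|Wv\|^2\big)\\
&+\theta\big(2\langle w,Ws\rangle-\|Ws\|^2\big)+\theta\|W^Tw\|^2\Big].
\end{aligned}$$

Since $\|W\|_2\le1$, the bracket is at most $(1+\theta)\|w\|^2$. Finally $a(1+\theta)\le24/35<1$, so $\Theta\preceq\Pi$. □

**Lemma 5.** *For $N\ge3$, the power rule satisfies (8) with $c=c_N$.*

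*Proof.* Let $U=U_{k+1}$, whose range contains that of $C^NU_k$. For each $j\le d$, apply Lemma 4 with $Y$ equal to $U_k$ times the leading $j$ left singular vectors of $U_k^TP'$. It follows that $(\sigma_i(U_k^TP')^2)_i$ is weakly majorized by $(\sigma_i(U^TP')^2)_i$.

The function $t\mapsto(\sqrt t-\lambda)_+^2$ is convex and nondecreasing, so its sums respect weak majorization [3, Ch. II]. Let $Q'$ be $Q$ with $P'$ in place of $P$. Since $U^TP'=U^TP$, formula (3) gives $Q'(X_k)\ge Q'(X_{k+1})$. By Lemma 2 applied to $P'$, this means

$$\langle\Pi^\perp P,X_k\rangle\le(1-c)\big(\tfrac12\|X_{k+1}-X_k\|^2+\psi\big),$$

with the same $\psi\ge0$ as for $P$. Substituting into (7) gives (8). □

### 3.4 Convergence Analysis

**Lemma 6.** *Suppose that the power rule or the stored-factor rule satisfies (8) with some $c>0$, and let $\tau L<1+c$. Then $F(X_k)$ is nonincreasing, the iterates are bounded, and every accumulation point is critical.*

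*Proof.* The quadratic upper bound on $g$ and (8) give

$$\tau\big(F(X_k)-F(X_{k+1})\big)\ge\Delta_k-\frac{\tau L-1}2\|X_{k+1}-X_k\|^2\ge\Big(1-\frac{(\tau L-1)_+}{c}\Big)\Delta_k.\tag{15}$$

So $F(X_k)$ is nonincreasing and $\sum_k\Delta_k<\infty$. The iterates are bounded because $F(X)\ge\mu\|X\|_*$.

Let $\hat X_k=X^{(N-1)}$ for the power rule, and $\hat X_k=X_k$ for the stored-factor rule. By (8) and (9), both $X_{k+1}-X_k$ and $X_{k+1}-\hat X_k$ tend to zero. By construction,

$$M_{k+1}=\mathrm{SVT}_\lambda(U_{k+1}^TP_k),\qquad(I-U_{k+1}U_{k+1}^T)P_k\hat X_k^T=0 .$$

Along a subsequence with $(U_{k+1},M_{k+1})\to(U,M)$, we have $P_k\to P=UM-\tau\nabla g(UM)$. In the limit, $M=\mathrm{SVT}_\lambda(U^TP)$ and $\Pi^\perp PM^T=0$. These are equivalent to the conditions of Definition 1. □

The same function $H_c$ governs the existence of cycles.

**Lemma 7.** *Let $N,d\ge1$, $\mu>0$ and $\tau\in(\vartheta_N,2)$. There is a fully observed diagonal instance of size $(d+1)\times(d+1)$ on which the power rule alternates between two noncritical points.*

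*Proof.* First let $d=1$. Put $\varepsilon=\tau-1$ and choose $\gamma\in(0,1)$ with $c:=\varepsilon\gamma>c_N$. For $q>0$ and small $x$, define

$$y=\frac{qx}{1+x^2-c},\qquad P=\begin{pmatrix}1+(1-c)x^2&cy\\cx&q\end{pmatrix},\qquad X^\pm=\gamma\begin{pmatrix}1\\\pm x\end{pmatrix}\begin{pmatrix}1&\pm y\end{pmatrix}.$$

Let $Z=(P+\varepsilon X^-)/\tau$, which is diagonal. Choose the penalty so that $\lambda=(1-\gamma)\sqrt{(1+x^2)(1+y^2)}$. Any other penalty is obtained by rescaling the example.

The linearization at $X^-$ is $\tau Z-\varepsilon X^-=P$. At $X^+$ it is $JPJ$, where $J=\operatorname{diag}(1,-1)$. Since $P^T(1,x)^T=(1+x^2)(1,y)^T$, thresholding $P$ on the line through $(1,x)^T$ gives $X^+$. By symmetry, we have a cycle provided that $C^N(1,-x)^T$ is a nonzero multiple of $(1,x)^T$, where $C=PP^T$.

Put $t=q^2$ and $s=1+t+\dots+t^{N-1}$. Uniformly for $q$ in bounded sets, the diagonal of $C$ is $(1,t)+O(x^2)$. Its off-diagonal entry is $c\,(1+\frac t{1-c})x+O(x^3)$. Hence the first entry of $C^N(1,-x)^T$ tends to 1 as $x\to0$, and

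$$\frac1x\det\Big[\tbinom1x,\ C^N\tbinom1{-x}\Big]\longrightarrow cs\Big(1+\frac t{1-c}\Big)-1-t^N=-(1-c)\,s\,H_c(t).$$

The limit is negative for small $t$. By (10), it is positive for some $t$. For a fixed small $x>0$, the intermediate value theorem gives a $q$ at which the determinant vanishes. This yields the cycle.

If a pair with $d=1$ and $M\ne0$ is critical, then $U$ is an eigenvector of $PP^T$ with positive eigenvalue. The power rule then fixes its range. So neither point of the cycle is critical.

For $d>1$, append the diagonal block $2\mu I_{d-1}$ to $Z$ and the block $\mu I_{d-1}$ to $X^\pm$. This block stays fixed. □

**Theorem 8.** *For every rank bound $d$, the following hold.*

*(I) The power rule of order $N\ne2$ has threshold $\vartheta_N$. In particular, one power step has threshold $3/2$.*

*(II) The power rule of order 2 is safe below $4/3$ and at no value above $\vartheta_2$.*

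*(III) The stored-factor rule has threshold 2.*

*(IV) For all $N$, $\ 1+\frac1{N+1}\le\vartheta_N<1+\frac1{N+1/2}$.*

*Proof.* Safety follows from Lemma 6. We use $c=1/(N+1)$ for $N\le2$, Lemma 5 for $N\ge3$, and $c=1$ for the stored-factor rule. Lemma 7 gives failure of the power rule on $(\vartheta_N,2)$.

For $\tau\ge2$, take $m=n=d$, so that the subspace rule is irrelevant. Let $Z=zI$ with $z>\mu$ and $(\tau-2)(z-\mu)\le2\mu$. From $X_0=0$, the iterates alternate between $0$ and $\tau(z-\mu)I$. The point $0$ is not critical.

In (IV), the upper bound is (11). The lower bound follows by comparing Lemma 7 with Lemma 6 for $c=1/(N+1)$. □

### 3.5 Complexity Analysis

A power step needs two products with $P_k$ and one QR factorization. An iteration therefore costs $O(N(dmn+d^2m)+d^2n)$. For fixed $N$ this is the order reported in [8], and no line search is needed. In the range of Lemma 6, (8) and (15) give $\min_{k<K}\|X_{k+1}-X_k\|^2=O(1/K)$.

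## 4 Extensions

### 4.1 Arbitrary Subspace Solvers

Let $d=1$, and let $u^*$ be the leading left singular vector of $P_k$. Call a rule *$N$-accurate* if

$$\tan\angle(U_{k+1},u^*)\le\big(\sigma_2(P_k)/\sigma_1(P_k)\big)^{2N}\tan\angle(U_k,u^*)$$

whenever $\sigma_1(P_k)>\sigma_2(P_k)$ and $U_k\not\perp u^*$. This is the standard guarantee for $N$ power steps. The rule may otherwise be arbitrary.

**Theorem 9.** *Let $1+\bar c_N<\tau<2$. There are a fully observed $2\times2$ instance, with a unique minimizer $X^*$ among matrices of rank at most one, and a ball around $X^*$ with the following property. From some starts arbitrarily close to $X^*$, every $N$-accurate rule leaves the ball.*

*Proof.* Put $\varepsilon=\tau-1$ and choose $\gamma\in(0,1)$ with $c=\varepsilon\gamma>\bar c_N$. For $q\in(0,1)$, let $Z=\operatorname{diag}(1+c,q)/\tau$ and $\mu=(1-\gamma)/\tau$. Then $X^*=\operatorname{diag}(\gamma,0)$, and the linearization at $X$ is $P=\operatorname{diag}(1,q)-\varepsilon(X-X^*)$.

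Write a nearby iterate as $X=\alpha(1,x)^T(1,y)$, and put $t=q^2$. Let $\approx$ denote equality up to $o(1)(|x|+|y|)$ as $X\to X^*$, uniformly over rules. The slope of $u^*$ is $x^*\approx-c(x+qy)/(1-t)$. Accuracy and the update of $M$ give

$$x_+\approx x^*+\kappa(x-x^*),\qquad y_+\approx qx_+-cy,$$

for some $\kappa$ with $|\kappa|\le t^N$. With $w=y-qx$ and $s=(1-\kappa)/(1-t)$, this reads

$$\binom{x_+}{w_+}\approx-A(\kappa)\binom xw,\qquad A(\kappa)=\begin{pmatrix}cs(1+t)-\kappa&csq\\cq&c\end{pmatrix}.$$

Entrywise, $A(\kappa)\ge A(t^N)$. As $q\to1$,

$$A(t^N)\to A_0=\begin{pmatrix}2cN-1&cN\\c&c\end{pmatrix}.$$

This matrix is entrywise positive, since $c>\bar c_N>1/(N+1)$. Also $\det(I-A_0)=Nc^2-2(N+1)c+2<0$, since $\bar c_N<c<1$. So we can fix $q$ for which $A(t^N)$ is positive with Perron root greater than 1.

In a small enough ball around $X^*$, the error terms preserve positivity. Start with $x_0,w_0>0$. While the iterates stay in the ball, $(-1)^k(x_k,w_k)$ stays in the positive quadrant, and its inner product with the left Perron vector of $A(t^N)$ grows geometrically. Hence the iterates leave the ball. □

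Theorem 9 asserts instability only. It does not exclude that a rule returns to $X^*$ later.

### 4.2 Instances with a Rank-One Convex Solution

In [8], $d$ is meant to bound the rank of the solution. Imposing this condition does not enlarge the safe ranges.

**Theorem 10.** *Let $\vartheta>1$ and $d=1$ for the CG rule, or $\vartheta>\vartheta_N$ and $d\ge1$ for the power rule. There is an instance with $\tau L=\vartheta$ for which (1) has a unique minimizer, of rank one, and a start from which no accumulation point is critical.*

*Proof.* Take the example $Z$ of Theorem 1 or Lemma 7 with some $\tau<\min\{\vartheta,2\}$, and put $L=\vartheta/\tau$. Let $Z'=Z\oplus I_p$ and $a=\sqrt{L-1}/\|Z'\|$. For large $p$, the number $\kappa=a\|Z'\|^2$ exceeds both $\mu$ and $\|Z'\|_2$.

Let $X$ have one more row and column than $Z'$, with last diagonal entry $\zeta$. Define

$$\mathcal A(X)=X+\zeta\,(aZ'\oplus(-1)),\qquad b=Z'\oplus0 .$$

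Then $\|\mathcal A\|^2=1+a^2\|Z'\|^2=L$. At $X^*=0\oplus(1-\mu/\kappa)/a$,

$$-\nabla g(X^*)=(\mu/\kappa)Z'\oplus\mu\in\mu\,\partial\|X^*\|_* .$$

So $X^*$ is optimal. All minimizers share the value $\mathcal A(X^*)$, and hence this gradient. Its first block has spectral norm below $\mu$, so every minimizer is supported on the last diagonal entry. That entry is determined by $\mathcal A(X^*)$.

For iterates supported on the block of $Z$, the matrix $P_k$ is block diagonal, with the same leading block as before. The original orbit is therefore an orbit of the new instance, and its accumulation points remain noncritical. □

## 5 Numerical Values

Table 1 evaluates (2) and (11). The last two columns nearly agree for $N\ge3$. For these orders, an equally accurate solver has almost no room to keep minimizers stable at larger steps than the power rule.

**Table 1:** Values of $\tau L$, rounded to three decimals.

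| $N$ | Safe by (9) below | $\vartheta_N$ | Theorem 9 applies above |
|---|---|---|---|
| 1 | 1.500 | 1.500 (threshold) | 1.586 |
| 2 | 1.333 | 1.378 (upper bound) | 1.382 |
| 3 | 1.250 | 1.279 (threshold) | 1.279 |
| 4 | 1.200 | 1.219 (threshold) | 1.219 |
| 10 | 1.091 | 1.095 (threshold) | 1.095 |

## 6 Conclusions

We showed that the step size condition of Liu et al. cannot be relaxed to any $\tau L>1$ for their CG method. Other subspace updates of the same order of cost do enlarge the range. The threshold is $3/2$ for one power step and $2$ for the stored-factor update. For $N\ge3$ power steps it is $\vartheta_N$, which tends to 1. Every equally accurate solver loses stability at nearly the same point.

Two cases are not settled. We do not know whether $\vartheta_2$ is the threshold for two power steps, because our proof of Lemma 4 uses $c\le3/10$. We also do not decide the endpoints $\tau L=1$ for the CG rule and $\tau L=\vartheta_N$ for the power rule.
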